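# Globally optimal fixed path speed and energy planning for underactuated ships with bounded drift coupling via convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex speed planners for ships take the heading from the path. The heading of an underactuated ship is instead a dynamic state, and the nonlinear maneuvering models that describe it have been regarded as incompatible with convex optimization. This paper gives an explicit condition under which the planning problem with these dynamics is itself convex in the squared speed. We assume calm water, forces that scale quadratically with speed, bounded relative acceleration, drift perturbations that decay along the path, and a convex energy system with bounded marginal prices. The condition compares the drift coupling with the propeller's loss of efficiency under load, and it does not involve the length of the route. When it holds and actuator limits are priced, a sequence of convex programs converges geometrically to the global optimum from any initial profile. The same holds for hard limits with a positive margin on paths of sufficiently small curvature. For a reference ship controlled by thrust and yaw rate, we certify convexity at a constant energy price down to a turning radius of five ship lengths. For this ship we also show that the condition has the right order in the curvature, and that feasibility without a margin is NP-hard.

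## 1 Introduction

**Motion planning.** An autonomous hybrid ship must choose its speed and its power split onboard. Convex optimization suits this task because it finds a global optimum without a good initial guess. Ritari, Katzenburg, Oliveira and Tammi [1] obtained a convex formulation along a fixed path that includes the hull, rudder, propeller and battery.

**Underactuation.** In [1], the orientation in the equations of motion is the direction of the path. Drift supplies a lateral force, but its rates of change do not enter the yaw equation. On a ship with one propeller and one rudder, the drift angle cannot be assigned in this way. It follows a nonlinear differential equation driven by the curvature and the speed profile, and it affects both resistance and rudder load. Retaining this equation adds nonlinear equality constraints. For this reason, [1] sets aside maneuvering models of Abkowitz type as incompatible with convex optimization.

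**Convex optimization.** Eliminating the drift leaves a nonlocal cost in the squared speed $b$. Even a small nonlocal term could destroy convexity of the propulsion energy, which is linear under a uniform scaling of $b$. However, the drift is unchanged by that scaling. We show that the nonconvex part of the energy and its convex part are consequently controlled by the same quantity, a relative Fisher information. They can therefore be compared uniformly over routes of all lengths.

**Contribution.** Under assumptions (A1)–(A3) below, we prove the following.

1. If one explicit inequality holds, the exact problem with priced actuator limits is convex and is solved globally by a geometrically convergent iteration (Proposition 1).
2. Hard limits are covered when they have a margin and the coupling is sufficiently weak (Proposition 2). This applies to symmetric rudder-steered ships with hyperbolic drift dynamics, under acceleration and curvature bounds that are independent of route length (Proposition 3).
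3. For a reference ship with yaw rate as an input, the admissible ratio of energy prices has exactly the order of the squared turning radius (Proposition 4). Without a margin, feasibility is NP-hard even on circles of arbitrarily large radius (Proposition 5).

To our knowledge, this is the first convexity guarantee for fixed path ship speed planning that retains nonlinear underactuated dynamics.

## 2 Related work

### 2.1 Convex optimization in speed planning

The squared speed substitution underlies the convex formulations of Verscheure et al. [2] and Lipp and Boyd [3], in which the path prescribes the configuration. Maritime formulations include [1, 4]. Moehle [5] proves that a relaxation is tight for a longitudinal vehicle model. Heuts and Donkers [6] prove exactness for power networks with linear storage dynamics. None of these results covers a nonlinear unactuated state. The recent path parameterization framework [7] seeks global optima for convex problems and KKT points for nonconvex ones.

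### 2.2 Maneuvering models

We use hull forces of Abkowitz type [8], with the propeller and rudder treated separately as in the MMG model [9]. Trajectories of underactuated vessels are usually computed by nonlinear programming [10]. Belleter et al. [11] prove bounded sway in path following under a curvature bound. Our boundary conditions for unstable internal dynamics follow stable inversion [12].

### 2.3 Methods of proof

The idea that strong convexity can absorb a weak nonlinearity is classical; see Polyak [13]. The convergence argument follows the theory of relative smoothness [14, 15]. The treatment of hard limits combines exact penalization [16] with the forward and backward passes of speed planning [17]. The new estimate that makes these tools applicable is Lemma 1.

## 3 Minimum time and fuel optimal control problem

### 3.1 Vessel dynamics along a fixed path

**Dynamics.** Let $\mathbf v=(u,v,r)$ be the surge, sway and yaw velocities at a reference point on the hull. The equations of motion are

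$$M\dot{\mathbf v}=H(\mathbf v)+(T,\;F_R,\;-lF_R)^\top .\tag{1}$$

The symmetric mass matrix $M=(m_{ij})$ has $m_{12}=m_{13}=0$. The propeller and rudder together supply the longitudinal force $T$ and the lateral force $F_R$, at a distance $l$ aft.

The term $H$ contains the Coriolis and hull forces. We assume $H(\lambda\mathbf v)=\lambda^2H(\mathbf v)$ for $\lambda>0$. This allows force coefficients that are polynomials of any degree in the nondimensional sway and yaw velocities.

**Path.** The reference point follows a path with arclength $s\in[0,L]$ and curvature $\kappa(s)$, at speed $U>0$. Primes denote derivatives in $s$. Put

$$b=U^2,\qquad w=b'/b,\qquad \mathbf v=U(\cos\beta,-\sin\beta,\rho),\qquad x=(\beta,\rho).$$

Adding $l$ times the sway equation to the yaw equation eliminates $F_R$. Let $m_v=lm_{22}+m_{23}$, $m_r=lm_{23}+m_{33}$ and $N(x)=(lH_2+H_3)/b$. Then

$$\beta'=\rho-\kappa,\qquad m_r\rho'=N(x)+m_v(\rho-\kappa)\cos\beta+\tfrac w2(m_v\sin\beta-m_r\rho).\tag{2}$$

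For $m_r\ne0$, the remaining two equations give $\tau=(t,f_R)=(T,F_R)/b$ as a function of $(\kappa,x,w)$ that is affine in $w$. No small-angle approximation is made.

**Drift.** We use (2) in the general form

$$x'=f(s,x,w),\qquad x(0)\in x_0+S_0,\quad x(L)\in x_L+S_L,\tag{3}$$

where $f$ is affine in $w$ and $S_0,S_L$ are linear subspaces. For stable drift dynamics, (3) is an initial value problem. For a saddle, the stable coordinate is prescribed at departure and the unstable coordinate at arrival.

Fix an acceleration bound $|w|\le W$ and a compact convex range $X$ for the drift state. All model functions are bounded and measurable in $s$, with first derivatives in $(x,w)$ that are uniformly bounded and Lipschitz. The symbol $\|\cdot\|$ denotes the supremum over $[0,L]\times X\times[-W,W]$. Norms of second derivatives mean the corresponding Lipschitz constants.

**(A1)** For every measurable $w$ with $|w|\le W$, problem (3) has a solution in $X$. Moreover, there is a kernel $g\ge0$ with

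$$\Gamma=\int_{\mathbb R}g(\sigma)e^{W|\sigma|}\,d\sigma<\infty$$

and the following property. Whenever a measurable $Q(s)$ lies in the convex hull of the matrices $f_x(s,\cdot,\cdot)$ and $p$ is integrable, the problem

$$\xi'=Q\xi+p,\qquad \xi(0)\in S_0,\quad \xi(L)\in S_L$$

has a unique solution, and $|\xi|\le g*|p|$.

Sections 4 and 5 verify this assumption. It implies that the solution of (3) in $X$ is unique. We call $\theta=\Gamma\|f_w\|$ the *drift gain*.

### 3.2 Subsystem models

**Propeller and rudder.** By hydrodynamic similarity, the shaft energy per unit distance has the form

$$F=b\,q(\tau,x)=b\,\ell(s,x,w).$$

The finitely many actuator limits are written as

$$b\,k_j(s,x,w)\le c_j(s,b).\tag{4}$$

Examples are nonnegative thrust, a maximum thrust, rudder stall in the slipstream, and the affine bound on $F$ that represents the power limit in [1]. Values of $q$ beyond these limits may be chosen freely.

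**(A2)** The function $\ell-\alpha w^2/2$ is convex in $w$ for some $\alpha>0$. Each $k_j$ is convex in $w$ and is scaled so that $\|\partial_wk_j\|\le1$. Each $c_j$ is continuous and concave in $b$, and $c_j/b$ is nonincreasing in $b$.

The constant $\alpha$ expresses the increasing marginal cost of thrust. Appendix A verifies this property for the propeller curves of [1].

**Energy supply system.** Let $\Phi(F,b)$ be the least total cost of time and fuel for the demand profile $F$ and the speed profile $b$.

**(A3)** There are constants $0<\mu_-\le\mu_+$ and $\mu_b$ such that $\Phi(F,b)-\mu_-\int F$ is jointly convex and nondecreasing in $F$, and

$$|\Phi(F,b)-\Phi(\tilde F,\tilde b)|\le\mu_+\|F-\tilde F\|_1+\mu_b\|b-\tilde b\|_1 .$$

For example, let the battery output $F_b$ range over a convex set of schedules that encodes its output and charge limits. With a convex loss, the converter must supply $G=F+P_{\rm aux}b^{-1/2}+\mathrm{loss}(F_b)-F_b$. Then (A3) holds for

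$$\Phi=\inf_{F_b}\int_0^L\Big[\omega b^{-1/2}+\mu_-G+(\mu_+-\mu_-)\big(G-\bar G(s,b)\big)^+\Big]ds .$$

Here $\omega\ge0$ is the price of time, and $\bar G$ is an affine converter limit that vanishes on zero-emission legs. Reserve energy beyond this limit costs $\mu_+$, and a surplus is credited at the fuel price $\mu_-$. An optimum that uses neither option is also optimal for the plant without them.

### 3.3 Problem in the spatial domain

Let $\mathcal B$ be a nonempty convex set of profiles, closed in $H^1(0,L)$, that satisfy $0<b_{\min}\le b\le b_{\max}$ and $|b'|\le Wb$. It may include speed limits, boundary speeds and a deadline. With $x$ determined by (3), define

$$J_\Lambda(b)=\Phi\big(b\,\ell(\cdot,x,w),b\big)+\Lambda\sum_j\int_0^L\big(b\,k_j(s,x,w)-c_j(s,b)\big)^+ds .$$

The planning problem is

$$\text{(P):}\qquad \min_{b\in\mathcal B}J_0(b)\quad\text{subject to (4) almost everywhere.}$$

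Minimizing $J_\Lambda$ over $\mathcal B$ is the same problem with violations of (4) priced at $\Lambda\ge0$.

### 3.4 Convexification of the drift

For two profiles $b,\tilde b\in\mathcal B$, set

$$I(b)=\int_0^L\frac{b'^2}{b}\,ds,\qquad D(\tilde b,b)=\int_0^L\tilde b\,(\tilde w-w)^2ds .$$

The Fisher information $I$ is convex, and $D$ is its Bregman divergence. In particular, $D(\cdot,b)-I$ is linear.

Fix $b$, with drift state $x$. For each $\tilde b$, let $\zeta$ solve

$$\zeta'=(f_x+w\,\mathrm{Id})\zeta+f_w\,(\tilde b'-w\tilde b),\qquad\zeta(0)\in S_0,\quad\zeta(L)\in S_L,\tag{5}$$

with coefficients evaluated at $(s,x,w)$. Applying (A1) to $\zeta/b$ shows that $\zeta$ exists, is unique and is linear in $\tilde b$. For a model function $\varphi(s,x,w)$, define

$$\varphi^b[\tilde b]=\tilde b\,\varphi(s,x,\tilde b'/\tilde b)+\varphi_x(s,x,w)\,\zeta$$

and

$$e(\varphi)=\|\varphi_{xw}\|\theta+\tfrac12\|\varphi_{xx}\|\theta^2+\Gamma\|\varphi_x\|\Big(\|\mathrm{Id}+f_{xw}\|\theta+\tfrac12\|f_{xx}\|\theta^2\Big).$$

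If $\varphi$ is convex in $w$, then $\varphi^b[\tilde b](s)$ is convex in $\tilde b$, since it is a perspective function plus a linear term.

**Lemma 1.** *Under (A1), any two profiles $b,\tilde b\in\mathcal B$ satisfy*

$$\big\|\tilde b\,\varphi(\cdot,\tilde x,\tilde w)-\varphi^b[\tilde b]\big\|_1\le e(\varphi)\,D(\tilde b,b).$$

*Proof.* Write $\Delta=\tilde x-x$, $\delta=\tilde w-w$ and $D=D(\tilde b,b)$. We omit the argument $s$.

**First-order bound.** We have $\Delta'=Q\Delta+f_w(\tilde x)\delta$, where $Q=\int_0^1f_x(x+\lambda\Delta,w)\,d\lambda$. By (A1),

$$|\Delta|\le\|f_w\|\;g*|\delta| .\tag{6}$$

Every profile in $\mathcal B$ satisfies $b(s)\le e^{W|s-\sigma|}b(\sigma)$. Multiply (6) by $\tilde b^{1/2}$ and use this bound to move the weight inside the convolution. The Young and Cauchy–Schwarz inequalities then give

$$\int\tilde b\,|\Delta|^2\le\theta^2D,\qquad\int\tilde b\,|\Delta||\delta|\le\theta D.\tag{7}$$

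**Second-order bound.** Put $h=\tilde b/b$, so that $h'=h\delta$. Since $f$ is affine in $w$,

$$(h\Delta)'=f_x(x,w)\,h\Delta+f_w(x)\,h'+hR,$$

where

$$R=\big[f(\tilde x,w)-f(x,w)-f_x(x,w)\Delta\big]+\delta\big[\Delta+f_w(\tilde x)-f_w(x)\big].$$

Thus $|R|\le\frac12\|f_{xx}\||\Delta|^2+\|\mathrm{Id}+f_{xw}\||\Delta||\delta|$. The function $\zeta/b$ solves the same equation without $hR$, and both functions satisfy the homogeneous boundary conditions. By (A1), $|h\Delta-\zeta/b|\le g*(h|R|)$. Multiplying by $b$, integrating and using (7) yields

$$\int|\tilde b\Delta-\zeta|\le\Gamma\int\tilde b\,|R|\le\Gamma\Big(\|\mathrm{Id}+f_{xw}\|\theta+\tfrac12\|f_{xx}\|\theta^2\Big)D.\tag{8}$$

**Output.** The difference in the statement equals

$$\tilde b\big[\varphi(\tilde x,\tilde w)-\varphi(x,\tilde w)-\varphi_x(x,w)\Delta\big]+\varphi_x(x,w)(\tilde b\Delta-\zeta).$$

The bracket is at most $\frac12\|\varphi_{xx}\||\Delta|^2+\|\varphi_{xw}\||\Delta||\delta|$ in absolute value. The claim follows from (7) and (8). ∎

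The lemma does not require the two profiles to be close. Its constant does not involve $L$ or the speed range.

### 3.5 Optimality conditions

Define

$$A=\tfrac12\mu_-\alpha,\qquad E=\mu_+e(\ell)+\Lambda\sum_je(k_j),$$

$$M_b(\tilde b)=\Phi\big(\ell^b[\tilde b],\tilde b\big)+\Lambda\sum_j\int\big(k_j^b[\tilde b]-c_j(s,\tilde b)\big)^+ds .$$

Starting from any $b_0\in\mathcal B$, consider the iteration

$$b_{n+1}\in\operatorname*{argmin}_{\tilde b\in\mathcal B}\;M_{b_n}(\tilde b)+E\,D(\tilde b,b_n).\tag{9}$$

Each step solves (3) once and then solves one convex program with the linear dynamics (5).

**Proposition 1.** *Assume (A1)–(A3) and*

$$E<A.\tag{10}$$

1. *The functional $J_\Lambda-(A-E)I$ is convex on $\mathcal B$. Hence $J_\Lambda$ is convex. It has a minimizer $b^*$, which is unique up to a constant factor.*
2. *With $\varrho=2E/(A+E)<1$, the iteration (9) satisfies*
$$D(b^*,b_n)\le\varrho^nD(b^*,b_0),\qquad \frac{J_\Lambda(b_{n+1})-J_\Lambda(b^*)}{L}\le8EW^2b_{\max}\,\varrho^n .$$
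3. *If $b^*$ satisfies (4), it is a global optimum of (P).*

*Proof.* **Model error.** Lemma 1 and (A3) give

$$|J_\Lambda(\tilde b)-M_b(\tilde b)|\le E\,D(\tilde b,b).\tag{11}$$

Moreover, $M_b-AI$ is convex. Indeed, $\mu_-\int\ell^b[\tilde b]-AI(\tilde b)$ is convex by (A2). The rest of the energy cost is convex by the convexity and monotonicity in (A3). The penalties are positive parts of convex functions.

**Convexity.** For each $b\in\mathcal B$, the functional $M_b-E\,D(\cdot,b)-(A-E)I$ is convex, because it differs from $M_b-AI$ by a linear term. By (11), it lies below $J_\Lambda-(A-E)I$ and equals it at $b$. Hence $J_\Lambda-(A-E)I$ is a supremum of convex functionals.

The set $\mathcal B$ is weakly compact in $H^1$. Both $J_\Lambda$ and the objective of (9) are convex and norm continuous on it, so their minima are attained. At the midpoint of two profiles, $I$ is strictly below its average unless the profiles have the same $w$. This gives uniqueness up to a factor.

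**Convergence.** Let $\Psi$ be the objective of (9), so that $\Psi-(A+E)I$ is convex. Fix $\tilde b\in\mathcal B$ and put $b^\lambda=(1-\lambda)b_{n+1}+\lambda\tilde b$. The convexity gap of $I$ at $b^\lambda$ is $\lambda D(\tilde b,b^\lambda)+(1-\lambda)D(b_{n+1},b^\lambda)$. Therefore

$$0\le\Psi(b^\lambda)-\Psi(b_{n+1})\le\lambda\big[\Psi(\tilde b)-\Psi(b_{n+1})-(A+E)D(\tilde b,b^\lambda)\big].$$

Divide by $\lambda$, let $\lambda\to0$, and apply (11) at $b_{n+1}$ and at $\tilde b$. The result is

$$J_\Lambda(b_{n+1})-J_\Lambda(\tilde b)+(A+E)D(\tilde b,b_{n+1})\le2E\,D(\tilde b,b_n).$$

Taking $\tilde b=b^*$ and using $D\le4W^2b_{\max}L$ proves the second claim. The third holds because $J_\Lambda=J_0$ on the feasible set of (P). ∎

**Remark 1.** The third claim certifies a computed solution. The next result gives conditions on the data under which this certificate cannot fail.

Let $\mathcal B$ now be a speed window $\{b^\circ\le b\le\bar b,\ |w|\le W\}$, and write $w^\circ=(\log b^\circ)'$. The two bounds may coincide, for instance at departure and arrival. We say that the limits have *margin* $\eta>0$ if

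$$|w^\circ|\le W-\eta,\qquad k_j(s,x,w^\circ(s))\le\frac{c_j(s,\bar b(s))}{\bar b(s)}-\eta\quad\text{for all }j,\ s\text{ and }x\in X.\tag{12}$$

For constant $b^\circ$, this says that the ship can hold each permitted speed with some actuator capacity to spare. Put

$$Y=\log\frac{b_{\max}}{b_{\min}},\qquad K=b_{\max}\big[\mu_b+\mu_+(\|\ell\|+\|\ell_w\|+\theta\|\ell_x\|)\big],\qquad\Lambda_0=\frac{4WK}{\eta\,b_{\min}}\Big(2+\frac Y\eta\Big).$$

Local optimality refers to the metric $d(b,\tilde b)=\|\log b-\log\tilde b\|_1+\|w-\tilde w\|_1$.

**Proposition 2.** *Let $\mathcal B$ be a speed window. Assume (A1)–(A3), the margin (12), and*

$$8W\theta\sum_j\|\partial_xk_j\|\le\eta .\tag{13}$$

*If (10) holds for some $\Lambda>\Lambda_0$, then (P) has the same minimizers as the convex functional $J_\Lambda$, and every local minimizer of (P) is global. The cost error and the integrated constraint violation of (9) decay geometrically.*

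*Proof.* For $b\in\mathcal B$, let $V=\sum_j\big(k_j(s,x,w)-c_j(s,b)/b\big)^+$. We construct a feasible profile whose distance from $b$ is proportional to $\|V\|_1$.

**Admissible accelerations.** Freeze $x(s)$ and $b(s)$ in (4). The admissible accelerations in $[-W,W]$ form an interval $[w^\circ-p_-,\,w^\circ+p_+]$, and $p_\pm\ge\eta$ by (12) and (A2). By convexity, this interval contains $w+\frac V{V+\eta}(w^\circ-w)$. Thus $y=\log(b/b^\circ)\in[0,Y]$ satisfies

$$(y'-p_+)^++(-p_--y')^+\le2WV/\eta .\tag{14}$$

**Forward and backward passes.** Define

$$y_1(s)=\min_{\sigma\le s}\Big[y(\sigma)+\int_\sigma^sp_+\Big],\qquad y_2(s)=\min_{\sigma\ge s}\Big[y_1(\sigma)+\int_s^\sigma p_-\Big].$$

Then $0\le y_2\le y_1\le y$, $y_1'\le p_+$ and $y_2'\ge-p_-$.

On each component of $\{y_1<y\}$ we have $y_1'=p_+\ge\eta$, so the component has length at most $Y/\eta$. There the gap $y-y_1$ starts at zero and stays nonnegative. Its maximum is therefore at most the integral of $(y'-p_+)^+$ over the component, and its total variation is at most twice that integral. Elsewhere $y_1'=y'$ almost everywhere, so this pass does not increase the lower violation.

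The same argument applies backwards to $y_2$, whose derivative is either $y_1'$ or $-p_-$. Hence $y_2'\in[-p_-,p_+]$. The profile $\check b=b^\circ e^{y_2}\le b$ lies in $\mathcal B$, and (14) gives

$$\|\check w-w\|_1\le\frac{4W}\eta\|V\|_1,\qquad d(\check b,b)\le\frac{2W}\eta\Big(2+\frac Y\eta\Big)\|V\|_1 .$$

**Update of the drift.** Lowering $b$ does not decrease $c_j/b$. The violation $\check V$ of the new profile is thus at most $\sum_j\|\partial_xk_j\|\,|\check x-x|$. By (6), $\|\check x-x\|_1\le\theta\|\check w-w\|_1$, so (13) implies $\|\check V\|_1\le\frac12\|V\|_1$.

Repeating the construction gives a Cauchy sequence. Since $\|V\|_1$ is continuous in $d$, its limit $b^\sharp\in\mathcal B$ is feasible, and

$$d(b^\sharp,b)\le\frac{4W}\eta\Big(2+\frac Y\eta\Big)\|V\|_1 .\tag{15}$$

**Exact penalty.** By (A3) and (6), $J_0$ is $K$-Lipschitz in $d$. Therefore

$$J_\Lambda(b)\ge J_0(b^\sharp)+(\Lambda-\Lambda_0)\,b_{\min}\|V\|_1 .\tag{16}$$

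It follows that the two problems have the same minimizers and the same value. Inequality (16) also bounds the violation by a multiple of the optimality gap, so Proposition 1 gives the stated decay.

Finally, let $\hat b$ be a local minimizer of (P). If $b\in\mathcal B$ is close to $\hat b$, then so is $b^\sharp$, by (15). Thus $J_\Lambda(b)\ge J_0(b^\sharp)\ge J_\Lambda(\hat b)$. A local minimizer of the convex functional $J_\Lambda$ is global. ∎

## 4 Paths of bounded curvature

We now verify the hypotheses for the rudder-steered model (1). Assume port–starboard symmetry, so that $H_2=H_3=0$ in straight running. The linearization of (2) in steady straight running is

$$Q_0=\begin{pmatrix}0&1\\N_\beta/m_r&(N_\rho+m_v)/m_r\end{pmatrix}.$$

We require that $Q_0$ have no eigenvalue on the imaginary axis. This holds whenever $m_r>0$ and the lift due to drift acts ahead of the rudder. In that case $N_\beta>0$ and $\det Q_0<0$. Course stability is not needed.

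In (3), take $x_0=x_L=0$, and let $S_0$ and $S_L$ be the unstable and stable subspaces of $Q_0$, respectively.

**Proposition 3.** *For every such hull there is $W_0>0$ with the following property. Fix $W\le W_0$, the speed range, the constants in (A3), and $\eta>0$. Let $q$ and the $k_j$ be fixed $C^2$ functions of $(\tau,x)$. Assume that $q_{tt}>0$ at all straight-running loads with $|w|\le W$, that the $k_j$ are convex in $\tau$, and that the limits are otherwise as in (A2).*

*Then there is $\kappa_0>0$ such that the conclusions of Proposition 2 hold on every path with $|\kappa|\le\kappa_0$, of any length, and for every speed window that has margin $2\eta$ at $\kappa=0$, $x=0$.*

*Proof.* **Drift.** The Green's function of $Q_0$ with these boundary conditions is bounded by $g_0(\sigma)=C_0e^{-a|\sigma|}$, where $C_0,a>0$ do not depend on $L$. Let $\Gamma_0=\int g_0(\sigma)e^{a|\sigma|/2}d\sigma$ and $\lambda=1/(2\Gamma_0)$. Choose $W_0\le a/2$ and a ball around $x=0$ such that $|f_x-Q_0|\le\lambda$ on the ball whenever $|w|\le W_0$ and $|\kappa|$ is small.

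The Neumann series then gives the linear part of (A1), with

$$g=\sum_{n\ge0}\lambda^ng_0^{*(n+1)},\qquad\Gamma\le2\Gamma_0 .$$

Applying the Green's operator to $f(s,x,w)-Q_0x$ is a contraction with factor $1/2$ in the supremum norm. Since $f(s,0,w)=O(\kappa_0)$, it preserves the ball for small $\kappa_0$, and its unique fixed point has size $O(\kappa_0)$. We may therefore take $X$ to be a ball of radius $O(\kappa_0)$.

**Constants.** Equation (2) shows that $f_w=0$ at $x=0$. Hence $\theta$, $e(\ell)$ and $e(k_j)$ are all $O(\kappa_0)$. Also $\tau_w=(m_{11}/2,0)+O(\kappa_0)$, so $\ell_{ww}=\tau_w^\top q_{\tau\tau}\tau_w$ has a fixed positive lower bound for small $\kappa_0$. The margin (12) holds by continuity, and $\Lambda_0$ stays bounded as $\kappa_0\to0$.

Fix $\Lambda$ above that bound. Then (10) and (13) hold for all sufficiently small $\kappa_0$. None of these constants depends on $L$. ∎

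**Remark 2.** The constant $\Lambda_0$ is conservative, and we do not claim a useful numerical value for $\kappa_0$. On tight bends, the certificate in Proposition 1 is the more practical test.

## 5 Examples

We use the ship length as the unit of distance and consider the reference ship

$$\dot u=2vr-c_0Uu+T,\qquad2\dot v=-ur-2Uv,\qquad c_0=0.06,\qquad q(t)=t+\tfrac32t^2 .$$

Its inputs are the thrust and the yaw rate. The coefficients are illustrative round numbers. With $x=\sin\beta$ and $C=\sqrt{1-x^2}$, we have $u=UC$, $v=-Ux$ and $r=U(\kappa+x'/C)$. Substitution gives exactly

$$x'=\kappa C-(2+w)x,\qquad t=\big(\tfrac w2+c_0\big)C+3\kappa x-(2+w)\frac{x^2}C .\tag{17}$$

### 5.1 Turning radius and energy prices

**Proposition 4.** *For the reference ship, let $W=0.3$ and $x(0)=0$, and let the limits be $0\le T\le T_{\max}$.*

1. *If $|\kappa|\le1/R$ with $R\ge5$, then Proposition 1 applies to every energy system satisfying (A3), provided that*
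$$18\mu_++7\Lambda\le R^2\mu_- .$$
2. *There is a constant $C_1$ such that, on every circle of sufficiently large radius $R$, convexity of $J_0$ fails for some energy system with $\mu_+=C_1R^2\mu_-$.*

*Proof.* **Convexity.** Appendix B verifies (A1) and (A2), with $\alpha=0.696$, $e(\ell)\le6/R^2$ and $e(\pm t)\le1.2/R^2$. Therefore

$$E\le(6\mu_++2.4\Lambda)/R^2<0.348\mu_-=A.$$

**Nonconvexity.** Take $L=2$, $\kappa=1/R$ and $\Phi=\int\mu F$, where $\mu=1$ on $[0,1]$ and $\mu=\mu_+$ afterwards. Let $b_\pm=\exp(\pm W\min(s-1,0))$, and let $b_m$ be their average.

By (17), $(bx)'=\kappa b-2bx+O(\kappa^3)$. On $[1,2]$ all three profiles equal one. There $x_m=\frac12(x_++x_-)+O(\kappa^3)$, and $x_--x_+$ is at least a fixed positive multiple of $\kappa$. Moreover,

$$\ell(x,0)=q(c_0)+q'(c_0)\big[3\kappa x-(2+c_0/2)x^2\big]+O(\kappa^4).$$

The contribution of $[0,1]$ to the cost is bounded. Hence, for some $\gamma_1>0$,

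$$\tfrac12\big[J_0(b_+)+J_0(b_-)\big]-J_0(b_m)\le O(1)-\mu_+\big(\gamma_1\kappa^2-O(\kappa^4)\big).$$

This is negative for $\mu_+=C_1/\kappa^2$ when $C_1$ is large and $\kappa$ is small. ∎

At a constant price, the propulsion energy is thus convex on every route whose radius is at least five ship lengths. At ten ship lengths, the marginal price may vary by a factor of two while thrust violations are priced at $9\mu_-$.

### 5.2 Limits without a margin

**Proposition 5.** *Fix $\beta_0\in(0,0.1]$ with rational sine and cosine. Let the reference ship start in a steady turn with $b(0)=1$ on the circle of curvature $\kappa=2\tan\beta_0$, which it may traverse repeatedly. There is a rational $t^*$ for which the following problem is NP-hard.*

*Given rational piecewise constant bounds on $w$ within $[-0.8,0.8]$ and a rational interval for $b(L)$, decide whether some profile meets these bounds and the thrust loading limit $t\le t^*$.*

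*Proof.* **Local expansion.** The steady drift is $x_0=\sin\beta_0$. Set

$$w^*=\frac{2-c_0-2\tan^2\beta_0}{5/2+\tan^2\beta_0}\in(0.7,0.8),\qquad t^*=t(x_0,w^*).$$

At $(x_0,w^*)$, the formulas in Appendix B give $t_x=0$, $t_w>0$ and $t_{xx}<0$. With $\gamma=-t_{xx}/(2t_w)$ and $\xi=x-x_0$,

$$t(x,w^*+\nu)-t^*=t_w(\nu-\gamma\xi^2)+O(|\xi|^3+|\nu\xi|).\tag{18}$$

Also $\xi'=-\lambda\xi-x_0w+O(\xi^2+|\xi w|)$, where $\lambda=2/\cos^2\beta_0$. Put $\chi(\sigma)=x_0e^{-\lambda(1-\sigma)}$ and $k=\int_0^1\chi$. All implied constants below depend only on $\beta_0$.

**Construction.** We reduce from the NP-complete problem PARTITION [18]. It asks whether positive integers $a_1,\dots,a_n$ admit signs with $\sum\pm a_i=0$.

Let $S=\sum a_i$ and $\epsilon=1/(N_0S^3)$, where $N_0$ is a sufficiently large fixed integer. Choose rational numbers

$$r_i\in[ka_i\epsilon^2-2\epsilon^3,\;ka_i\epsilon^2-\epsilon^3].$$

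For each $i$, append three legs:

1. a leg of length $1$ with $|w|\le a_i\epsilon^2$;
2. a leg of length $\epsilon^4$ with $w=w^*+\gamma r_i^2$;
3. a leg of length $\lceil4\log_2(1/\epsilon)\rceil$ with $w=0$.

Finally, require $|b(L)-1|\le\epsilon^2/2$. These data can be computed in polynomial time.

**Forced choice.** On the third leg, $|\xi|$ decays at rate at least one. By induction, every group of legs therefore starts with $|\xi|\le\epsilon^4$, and $\xi=O(S\epsilon^2)$ throughout. The thrust limit holds on the first and third legs, since $w$ is close to zero there.

Let $z_i=\int\chi w$ over the first leg, so that $|z_i|\le ka_i\epsilon^2$. Throughout the second leg, $\xi=-z_i+O(S^2\epsilon^4)$. By (18) and $S^3\epsilon^6=\epsilon^5/N_0$,

$$t-t^*=t_w\gamma\,(r_i^2-z_i^2)+O(\epsilon^5/N_0).$$

We have $r_i\ge k\epsilon^2/2$. For large $N_0$, the limit therefore holds if $|z_i|=ka_i\epsilon^2$, and it fails on the whole leg if $|z_i|\le r_i-\epsilon^3$.

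Both constant choices $w=\pm a_i\epsilon^2$ are thus admissible. Conversely, any admissible choice satisfies $\int\chi\,(a_i\epsilon^2-\varsigma_iw)\le3\epsilon^3$, where $\varsigma_i=\operatorname{sign}z_i$. The integrand is nonnegative and $\chi$ is bounded away from zero. Hence $\int w=\varsigma_ia_i\epsilon^2+O(\epsilon^3)$ over the first leg.

**Final speed.** Summing over all legs gives

$$\log b(L)=\epsilon^2\Big(\sum_i\varsigma_ia_i+O(1/N_0)\Big).$$

The sum is an integer. For large $N_0$, the terminal condition can therefore be met exactly when a partition exists. ∎

**Remark 3.** The hardness is weak, since the reduction uses numbers encoded in binary. It holds at arbitrarily small fixed curvature because the prescribed accelerations leave no margin. If the heading is tied to the path, convex limits of this kind reduce to an interval for $w$ on each leg, and feasibility is decided by summation.

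## 6 Conclusion

Nonlinear maneuvering models are compatible with convex speed and energy planning when the propeller's increasing marginal loss dominates the drift coupling in the sense of (10). This condition and the convergence rate are independent of route length. Hard limits with a margin are covered on sufficiently gentle paths. The reference ship shows that the price restriction has the right order, and that limits without a margin can make feasibility NP-hard.

The analysis requires positive speeds and a bounded relative acceleration. It excludes wind, currents, Froude-dependent force coefficients and actuator rate limits. A battery shortfall is priced as reserve energy, so its absence must be checked in the solution. Evaluating (10) for a measured rudder-steered hull, such as the 5415 model used in [1], remains to be done.

## References

[1] A. Ritari, N. Katzenburg, F. Oliveira, K. Tammi, Integrated supervisory control and fixed path speed trajectory generation for hybrid electric ships via convex optimization, arXiv:2307.06184 (2023).

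[2] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl, Time-optimal path tracking for robots: a convex optimization approach, IEEE Trans. Automat. Control 54 (2009).

[3] T. Lipp, S. Boyd, Minimum-time speed optimisation over a fixed path, Int. J. Control 87 (2014).

[4] J. Huotari, T. Manderbacka, A. Ritari, K. Tammi, Convex optimisation model for ship speed profile: optimisation under fixed schedule, J. Mar. Sci. Eng. 9 (2021) 730.

[5] N. Moehle, Optimal racing of an energy-limited vehicle, arXiv:2306.06419 (2023).

[6] Y. J. J. Heuts, M. C. F. Donkers, A modelling framework for energy-management and eco-driving problems using convex relaxations, arXiv:2405.00447 (2024).

[7] Y. Wang, J. Yan, C. Hu, Z. Li, Reachability-augmented dual dynamic programming for optimal path parameterization, arXiv:2605.19089 (2026).

[8] M. A. Abkowitz, Lectures on ship hydrodynamics: steering and manoeuvrability, technical report, 1964.

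[9] H. Yasukawa, Y. Yoshimura, Introduction of MMG standard method for ship maneuvering predictions, J. Mar. Sci. Technol. 20 (2015).

[10] M. Lutz, T. Meurer, Optimal trajectory planning and model predictive control of underactuated marine surface vessels using a flatness-based approach, arXiv:2101.12730 (2021).

[11] D. J. W. Belleter, C. Paliotta, M. Maggiore, K. Y. Pettersen, Path following for underactuated marine vessels, IFAC-PapersOnLine 49 (2016).

[12] S. Devasia, D. Chen, B. Paden, Nonlinear inversion-based output tracking, IEEE Trans. Automat. Control 41 (1996).

[13] B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, Set-Valued Anal. 9 (2001).

[14] H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017).

[15] H. Lu, R. M. Freund, Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, SIAM J. Optim. 28 (2018).

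[16] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[17] L. Consolini, M. Locatelli, A. Minari, A. Piazzi, An optimal complexity algorithm for minimum-time velocity planning, Systems Control Lett. 103 (2017).

[18] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972.

## Appendix A. Convexity of the propeller characteristic

The open water fits in [1] have the form $K_T=a_0-a_1J-a_2J^2$ and $K_Q=d_0-d_1J-d_2J^2$. Here $J$ is the advance coefficient, all coefficients are nonnegative, and $a_0,d_0>0$. With $\nu=1/J$, and up to positive factors,

$$t=a_0\nu^2-a_1\nu-a_2,\qquad q=d_0\nu^3-d_1\nu^2-d_2\nu .$$

Positive thrust implies $a_0\nu>a_1$. Hence $t_\nu>0$ and

$$t_\nu^3\,q_{tt}=q_{\nu\nu}t_\nu-q_\nu t_{\nu\nu}=6d_0\nu(a_0\nu-a_1)+2a_1d_1+2a_0d_2>0 .$$

## Appendix B. Coefficients of the reference ship

Let $\bar\kappa=1/R\le0.2$ and $W=0.3$. By (17), the interval $X=\{|x|\le\bar\kappa/1.7\}$ is invariant. On it, $C\ge0.993$ and $|x|/C\le0.6\bar\kappa$.

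Since $f_x=-\kappa x/C-2-w\le-1.676$, assumption (A1) holds with $g(\sigma)=e^{-1.676\sigma}\mathbf 1_{\sigma\ge0}$. As $f_w=-x$, we obtain

$$\Gamma\le0.73,\qquad\theta\le0.43\bar\kappa,\qquad1+f_{xw}=0,\qquad\|f_{xx}\|\le1.03\bar\kappa .$$

The derivatives of the thrust loading are

$$\begin{aligned}
t_w&=\frac C2-\frac{x^2}C, & 0.482&\le t_w\le0.5,\\
t_x&=3\kappa-\frac xC\Big[\frac w2+c_0+(2+w)\Big(2+\frac{x^2}{C^2}\Big)\Big], & |t_x|&\le6\bar\kappa,\\
t_{xw}&=-\frac xC\Big(\frac52+\frac{x^2}{C^2}\Big), & |t_{xw}|&\le1.51\bar\kappa,\\
t_{xx}&=-\frac{w/2+c_0}{C^3}-(2+w)\Big(\frac2C+\frac{5x^2}{C^3}+\frac{3x^4}{C^5}\Big), & -5.1&\le t_{xx}<0 .
\end{aligned}$$

Moreover, $-0.2\le t\le0.281$, so $0<q'\le1.85$, while $q''=3$. The chain rule gives

$$\ell_{ww}\ge0.696,\qquad\|\ell_x\|\le11.1\bar\kappa,\qquad\|\ell_{xw}\|\le11.8\bar\kappa,\qquad\|\ell_{xx}\|\le9.5 .$$

The last bound uses the opposite signs of the two terms in $\ell_{xx}=3t_x^2+q't_{xx}$. Substitution into the definition of $e$ yields

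$$e(\ell)\le(5.08+0.88+0.78\bar\kappa^2)\bar\kappa^2\le6\bar\kappa^2,\qquad e(t)\le(0.65+0.48+0.42\bar\kappa^2)\bar\kappa^2\le1.2\bar\kappa^2 .$$
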